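\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\bar{\sigma}}
\newcommand{\algo}{\textsc{OptDist-VC}}

\begin{document}

\title{A Short Convergence Proof for Distributed Feedback Voltage Control under Limited Reactive Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Qu and Li that the voltage controller \algo\ converges to the optimal reactive power injection. The hypotheses are theirs: linearized power flow with constant loads, a smooth and strongly convex cost, a feasible point strictly inside the voltage limits, and small step sizes. The proof uses (i) one convexity inequality and (ii) one explicit function that decreases along the iterates. It needs no dual function, no inner saddle point and no exponential stability theorem. Its step size conditions admit every choice admitted by the original ones.
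\end{abstract}

\section*{Nomenclature}

\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\alpha,\beta,\gamma,c$}]
\item[$X,Y$] Voltage sensitivity matrix and its inverse.
\item[$\smin,\smax,\kappa$] Least and greatest eigenvalue of $Y$, and $\kappa=\smax/\smin$.
\item[$A,b,B$] Voltage constraint $Aq\le b$ and capacity box $B$.
\item[$\mu,l$] Strong convexity and smoothness constants of the cost $f$.
\item[$\alpha,\beta,\gamma,c$] Three step sizes and the penalty parameter.
\end{IEEEdescription}

\subsection{Variables and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\alpha,\beta,\gamma,c$}]
\item[$q,x$] Physical and virtual injection ($x$ is called $\hat q$ in \cite{QL}).
\item[$\xi,\lambda,z$] Capacity multiplier, voltage multiplier, and $z=(x,\xi,\lambda)$.
\item[$\LL,V$] Augmented Lagrangian and Lyapunov function.
\end{IEEEdescription}

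\subsection{Notations}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\alpha,\beta,\gamma,c$}]
\item[$\Pi,\lbrack\cdot\rbrack^+$] Euclidean projections onto $B$ and onto the nonnegative orthant.
\item[$\|\cdot\|,\kappa(\cdot)$] Euclidean or spectral norm; condition number.
\end{IEEEdescription}

\section{Introduction}

Inverters in a distribution feeder can regulate voltage by injecting reactive power, but each has a capacity that must never be exceeded. Qu and Li \cite{QL} designed a feedback controller, \algo, that respects these capacities at every step and uses only local measurements and messages between neighbors. Their main theorem \cite[Thm.~2]{QL} says that, in the linearized model and with small step sizes, the injections converge to the cheapest ones that meet the voltage limits.

The controller resembles a primal-dual gradient method, with one discrepancy. Its primal variable is clipped before it is injected, so the voltage multipliers receive a gradient evaluated at the wrong point. The proof in \cite{QL} handles this in layers. It freezes the voltage multipliers and studies the saddle point in the other variables, together with the resulting dual function. It imports an exponential stability theorem \cite{QL2} to show that the iterates track this moving saddle point. It then bounds the tracking error by a convolution sum, and finally analyzes projected gradient ascent with errors of that form. We know of no other proof of the theorem. The later result of \cite{MQL} concerns a different controller, based on dual decomposition. Other proofs of exponential stability for related flows \cite{DKJ,DJ} bear only on the imported step.

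\textit{Our Contribution:} We prove the theorem under the same hypotheses (Assumption~\ref{as}), with none of these layers. The key observation is that the clipping error is at most the length of the gradient along which the capacity multiplier ascends. Hence the gain in the Lagrangian from that ascent pays for the error in the voltage multiplier step. The remaining loss comes from the primal step, and it is paid for by a decrease in the squared gradients. Thus
\[
\text{weighted squared gradients}\;-\;\text{constant}\times\text{Lagrangian}
\]
is a Lyapunov function. Its decrease, its lower bound and the optimality of the limit all follow from one inequality (Lemma~\ref{lem:key}).

Functions of this shape are classical. They are the generalized mixed potentials of Brayton and Moser \cite{BM}, and they also occur as the exact augmented Lagrangians of Di Pillo and Grippo \cite{DG}. For continuous-time primal-dual dynamics, the squared gradient part alone is the Krasovskii function used by Feijer and Paganini \cite{FP}. Kosaraju et al.\ \cite{KCPKS} derive it from the Brayton--Moser family by giving the Lagrangian weight zero. We also borrow the projection form of the augmented Lagrangian \cite{Ber,DKJ}, and the usual bound on multipliers from a strictly feasible point, which is used in \cite{QL} too. What we add is the bound on the clipping error and the discrete-time estimate in which a positive weight on the Lagrangian absorbs that error.

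\section{Preliminaries: Power Flow Model and Problem Formulation}

\subsection{Linearized power flow model}
As in \cite[Sec.~II]{QL}, the squared voltage magnitudes at the $n$ branch buses of a radial network depend on the controlled injections $q\in\R^n$ through
\[
v(q)=Xq+v^{par}.
\]
Here $v^{par}$ is constant and unknown to the controller, and $X$ is symmetric positive definite. Off-diagonal entries of $Y=X^{-1}$ vanish except between neighboring buses. This makes the controller distributed, but plays no part in the proof.

\subsection{Problem formulation}
Let $B=\prod_i[\underline q_i,\bar q_i]$, and write the voltage limits $\underline v\le v(q)\le\bar v$ as $Aq\le b$, where
\[
A=\begin{bmatrix}-X\\ X\end{bmatrix},\qquad
b=\begin{bmatrix}v^{par}-\underline v\\ \bar v-v^{par}\end{bmatrix}.
\]
Given local costs $f_i$ and a weight $d\ge0$, the target of the controller is the solution of
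\begin{equation}\label{eq:opt}
\min_{q\in B,\ Aq\le b}\ f(q):=\sum_{i=1}^n f_i(q_i)+\frac d2\,q^TXq .
\end{equation}
The following is \cite[Assumption~1]{QL}.

\begin{assumption}\label{as}
(i) $f$ is differentiable, and there are $0<\mu\le l$ such that, for all $x,y\in\R^n$,
\[
\mu\|x-y\|^2\le\ip{\nabla f(x)-\nabla f(y)}{x-y}\le l\|x-y\|^2 .
\]
(ii) There are $x^0\in B$ and $\epsilon>0$ such that every entry of $b-Ax^0$ is at least $\epsilon$.
\end{assumption}

We use two textbook consequences of (i) \cite[Sec.~2.1]{Nes}: $\nabla f$ is $l$-Lipschitz, and $f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac\mu2\|y-x\|^2$. We also use that the projection $\bar w$ of $w$ onto a closed convex set satisfies $\ip{w-\bar w}{y-\bar w}\le0$ for every $y$ in the set. Nothing else is imported.

\section{Distributed Voltage Controller}

We recall the controller of \cite{QL}. Its soft thresholding function is $\mathrm{ST}_{b_1}^{b_2}(y)=\max(\min(y-b_1,0),y-b_2)$, that is, $y$ minus the projection of $y$ onto $[b_1,b_2]$.

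\medskip
\noindent\algo: At time $t$, bus $i$ measures $v_i=v_i(q(t))$ and shares $f_i'(x_i)+u_i$ with its neighbors, where $u_i=\mathrm{ST}_{c\underline q_i}^{c\bar q_i}(\xi_i+cx_i)$. With all right-hand sides evaluated at time $t$, it sets
\begin{align*}
x_i(t+1)&=x_i-\alpha\Big\{\bar\lambda_i-\underline\lambda_i+d\,x_i+\sum_j Y_{ij}\big[f_j'(x_j)+u_j\big]\Big\},\\
\xi_i(t+1)&=\xi_i+\beta(u_i-\xi_i)/c,\\
\bar\lambda_i(t+1)&=[\bar\lambda_i+\gamma(v_i-\bar v_i)]^+,\qquad
\underline\lambda_i(t+1)=[\underline\lambda_i+\gamma(\underline v_i-v_i)]^+ .
\end{align*}
The network then receives the injection $q(t+1)=\Pi x(t+1)$.

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, let $c>0$, and let $\alpha,\beta,\gamma>0$ satisfy
\begin{subequations}\label{eq:steps}
\begin{align}
8\alpha\smax&\le\min(\mu/l^2,\ 1/c),\label{eq:a}\\
\beta&\le\min\big(c,\ \mu/(64\kappa)\big),\label{eq:b}\\
\gamma\|A\|^2&\le\min(\beta/2,\ \alpha\mu^2\smin/64).\label{eq:c}
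\end{align}
\end{subequations}
Then, from every initial state, the injections $q(t)$ of \algo\ converge to the unique minimizer of \eqref{eq:opt}.
\end{theorem}

The next statement shows that Theorem~\ref{thm} contains \cite[Thm.~2]{QL} with its full range of step sizes, including every ratio $\beta/\alpha$. It is verified in Appendix~D and is not used in the convergence proof.

\begin{proposition}\label{prop}
Step sizes that satisfy the conditions of \cite[Remark~6]{QL} also satisfy \eqref{eq:steps}.
\end{proposition}

Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\centering
\caption{The two convergence proofs.}\label{tab}
\begin{tabular}{l|ll}
 & Qu and Li \cite{QL} & This paper\\\hline
Auxiliary objects & Inner saddle map, dual function, weighted norm & One explicit function\\
Clipping error & Convolution bound, summed over time & Absorbed within one step\\
Imported results & Exponential stability \cite{QL2}, KKT theory & Basic convexity inequalities\\
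Bound on $\gamma$ as $\alpha\to0$, $\beta/\alpha$ fixed & Order $\alpha^2$ & Order $\alpha$
\end{tabular}
\end{table}

\begin{remark}
The conditions \eqref{eq:steps} are sufficient, and their constants are not optimized. As in \cite{QL}, the theorem does not cover nonlinear power flow or time-varying loads.
\end{remark}

\section{Rationale Behind the Proof}

\subsection{The controller in vector form}
Stack $\lambda=(\underline\lambda,\bar\lambda)$. For a state $z=(x,\xi,\lambda)$ define
\[
s=\Pi(x+\xi/c),\qquad r=x-s,\qquad u=\xi+cr,\qquad g=\nabla f(x)+A^T\lambda+u .
\]
Since $u=c(x+\xi/c-s)$, this $u$ is the soft thresholded vector above. Since also $YA^T\lambda=\bar\lambda-\underline\lambda$, one step of \algo\ is the continuous map $z\mapsto z'$ given by
\begin{equation}\label{eq:map}
x'=x-\alpha Yg,\qquad \xi'=\xi+\beta r,\qquad \lambda'=[\lambda+\gamma(A\,\Pi x-b)]^+ .
\end{equation}
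After one step we have $q=\Pi x$ and $\lambda\ge0$, so we assume both from the start. The augmented Lagrangian of \cite{QL} can be written as
\[
\LL(z)=f(x)+\ip{\lambda}{Ax-b}+\ip{\xi}{r}+\frac c2\|r\|^2 .
\]
Its gradients in $x$ and $\xi$ are $g$ and $r$, which motivates what follows. The $\lambda$ step is not a gradient step, because it uses $\Pi x$ in place of $x$. However, $s$ lies in $B$ and $\Pi x$ is the point of $B$ nearest to $x$, so
\begin{equation}\label{eq:clip}
\|x-\Pi x\|\le\|x-s\|=\|r\| .
\end{equation}
This is all that we need to know about the clipping error.

\subsection{Algorithm analysis}
For two states $z,z'$, a prime marks a quantity evaluated at $z'$, and $\Delta h=h'-h$. The first lemma is a quantitative form of the statement that $\LL$ is convex in $x$ and concave in the multipliers.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as}(i), any two states $z,z'$ satisfy
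\begin{equation}\label{eq:key}
\Delta\LL\ge\ip{g}{\Delta x}+\ip{r'}{\Delta\xi}+\ip{Ax'-b}{\Delta\lambda}+\frac\mu2\|\Delta x\|^2+\frac c2\|\Delta r\|^2 .
\end{equation}
\end{lemma}

Now define
\[
V=W-\theta\LL,\qquad\text{where}\quad W=\frac\alpha2\ip{g}{Yg}+\frac\beta2\|r\|^2,\qquad \theta=\frac{\alpha\mu\smin}{4}.
\]
Motion of $x$ tends to lower both $W$ and $\LL$, and motion of the multipliers tends to raise both. The weight $\theta$ is chosen so that each kind of motion lowers $V$.

\begin{lemma}\label{lem:dec}
Let Assumption~\ref{as}(i) and \eqref{eq:steps} hold, let $\lambda\ge0$, and let $z'$ be given by \eqref{eq:map}. Then
\[
\Delta V\le-\frac\mu4\|\Delta x\|^2-\frac\theta8D,\qquad\text{where}\quad D=\frac{\|\Delta\xi\|^2}{\beta}+\frac{\|\Delta\lambda\|^2}{\gamma}.
\]
\end{lemma}

Strict feasibility makes $V$ bounded below with bounded sublevel sets on $\{\lambda\ge0\}$. So the iterates accumulate only at fixed points, and these are optimal. The complete proof is in Appendices~A--C.

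\subsection{Implementation on a subset of nodes}
The proof uses no property of $X$ other than symmetry and positive definiteness, and principal submatrices inherit both. It therefore covers the variant in \cite[Sec.~IV-C]{QL} where only some buses are controlled, provided that Assumption~\ref{as} and \eqref{eq:steps} hold for the reduced problem.

\section{Conclusion}
In the linearized model and under Assumption~\ref{as}, the convergence of \algo\ follows from the decrease of one explicit function, for a set of step sizes that contains the original one. We have not determined whether the coupling of $\gamma$ to $\alpha$ and $\beta$ in \eqref{eq:c} can be removed.

\appendix

\subsection{Proof of Lemma~\ref{lem:key}}
Expanding the terms of $\LL$ gives the identity
\[
\Delta\LL=\Delta f+\ip{A^T\lambda}{\Delta x}+\ip{Ax'-b}{\Delta\lambda}+\ip{r'}{\Delta\xi}+\ip{u}{\Delta r}+\frac c2\|\Delta r\|^2 .
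\]
Strong convexity gives $\Delta f\ge\ip{\nabla f(x)}{\Delta x}+\frac\mu2\|\Delta x\|^2$. Since $u=c(x+\xi/c-s)$ and $s'\in B$, the projection inequality gives $\ip{u}{\Delta s}\le0$, that is, $\ip{u}{\Delta r}\ge\ip{u}{\Delta x}$. Substituting these two bounds yields \eqref{eq:key}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm}}
For $y\in B$, the state $z'=(y,0,0)$ has $r'=0$ and $\LL(z')=f(y)$. Hence \eqref{eq:key} gives
\begin{equation}\label{eq:test}
f(y)-\LL(z)\ge\ip{g}{y-x}+\ip{\lambda}{b-Ay}+\frac\mu2\|y-x\|^2 .
\end{equation}
Take $y=x^0$. Using $\lambda\ge0$, $W/\theta\ge\frac2\mu\|g\|^2+\frac{\beta}{2\theta}\|r\|^2$ and $\ip{g}{x^0-x}\ge-\frac1\mu\|g\|^2-\frac\mu4\|x^0-x\|^2$, we obtain
\[
\frac{V(z)}\theta+f(x^0)\ge\frac1\mu\|g\|^2+\frac\beta{2\theta}\|r\|^2+\frac\mu4\|x-x^0\|^2+\epsilon\|\lambda\|_1\ge0 .
\]
By Lemma~\ref{lem:dec}, $V(z(t))$ is nonincreasing. So $g,r,x,\lambda$ stay bounded, and so does $\xi=g-\nabla f(x)-A^T\lambda-cr$. Moreover $V(z(t))$ converges, so Lemma~\ref{lem:dec} gives $z(t+1)-z(t)\to0$. By continuity, every accumulation point $z$ of the iterates is a fixed point of \eqref{eq:map}.

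At a fixed point, $g=0$ and $r=0$. Thus $x=s\in B$ and $\lambda=[\lambda+\gamma(Ax-b)]^+$. The last equation means that $\lambda\ge0$, $Ax\le b$ and $\ip{\lambda}{Ax-b}=0$. So $x$ is feasible and $\LL(z)=f(x)$. Now \eqref{eq:test} shows that $f(y)\ge f(x)+\frac\mu2\|y-x\|^2$ for every feasible $y$, so $x$ is the unique minimizer $q^*$ of \eqref{eq:opt}. The bounded sequence $x(t)$ therefore converges to $q^*$, and so does $q(t)=\Pi x(t)$.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:dec}}
Put $p=A^T\Delta\lambda$, so that $\|p\|\le\|A\|\|\Delta\lambda\|$.

\smallskip
\noindent\textbf{Change in $\LL$.} We bound the three inner products in \eqref{eq:key}. Since $g=-X\Delta x/\alpha$ and $\|X\|=1/\smin$,
\[
\ip{g}{\Delta x}\ge-\frac{\|\Delta x\|^2}{\alpha\smin}=-\frac{\mu}{4\theta}\|\Delta x\|^2 .
\]
Since $\Delta\xi=\beta r$ and $c\ge\beta$,
\[
\ip{r'}{\Delta\xi}+\frac c2\|\Delta r\|^2\ge\frac\beta2\big(\|r\|^2+\|r'\|^2\big)\ge\frac\beta2\|r\|^2 .
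\]
The projection inequality and $\lambda\ge0$ give $\ip{A\,\Pi x-b}{\Delta\lambda}\ge\|\Delta\lambda\|^2/\gamma$. By \eqref{eq:clip}, $\|x'-\Pi x\|\le\|\Delta x\|+\|r\|$. Hence
\begin{align*}
\ip{Ax'-b}{\Delta\lambda}&\ge\frac{\|\Delta\lambda\|^2}{\gamma}-\big(\|\Delta x\|+\|r\|\big)\|p\|\\
&\ge\frac{\|\Delta\lambda\|^2}{\gamma}-\frac\mu2\|\Delta x\|^2-\frac\beta4\|r\|^2-\Big(\frac1{2\mu}+\frac1\beta\Big)\|p\|^2 .
\end{align*}
As $\beta\le\mu$ and $\gamma\|A\|^2\le\beta/2$, we have $(\frac1{2\mu}+\frac1\beta)\|p\|^2\le\frac3{4\gamma}\|\Delta\lambda\|^2$. Inserting the three bounds in \eqref{eq:key} gives
\begin{equation}\label{eq:dL}
\Delta\LL\ge-\frac\mu{4\theta}\|\Delta x\|^2+\frac D4 .
\end{equation}

\noindent\textbf{Change in $W$.} Add \eqref{eq:key} to the same inequality with $z$ and $z'$ exchanged. The result is
\[
-\ip{\Delta g}{\Delta x}+\ip{\Delta r}{\Delta\xi}\le-\mu\|\Delta x\|^2-c\|\Delta r\|^2-\ip{p}{\Delta x}.
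\]
By \eqref{eq:map}, the left side equals $\alpha\ip{Yg}{\Delta g}+\beta\ip{r}{\Delta r}$, which is the linear part of $\Delta W$. Adding the quadratic part, and using $\beta\le c$ and $-\ip{p}{\Delta x}\le\frac\mu4\|\Delta x\|^2+\frac1\mu\|p\|^2$, we get
\[
\Delta W\le-\frac{3\mu}4\|\Delta x\|^2-\frac c2\|\Delta r\|^2+\frac1\mu\|p\|^2+\frac{\alpha\smax}2\|\Delta g\|^2 .
\]
Since $\Delta g=\Delta(\nabla f)+c\Delta r+p+\Delta\xi$, the last term is at most
\[
2\alpha\smax\big(l^2\|\Delta x\|^2+c^2\|\Delta r\|^2+\|p\|^2+\|\Delta\xi\|^2\big)
\le\frac\mu4\|\Delta x\|^2+\frac c4\|\Delta r\|^2+\frac1{4\mu}\|p\|^2+2\alpha\smax\|\Delta\xi\|^2,
\]
by \eqref{eq:a} and $\mu\le l$. Finally, \eqref{eq:b} gives $2\alpha\smax\le\theta/(8\beta)$, and \eqref{eq:c} gives $2\|A\|^2/\mu\le\theta/(8\gamma)$. Therefore
\begin{equation}\label{eq:dW}
\Delta W\le-\frac\mu2\|\Delta x\|^2+2\alpha\smax\|\Delta\xi\|^2+\frac2\mu\|p\|^2\le-\frac\mu2\|\Delta x\|^2+\frac\theta8D .
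\end{equation}
Subtracting $\theta$ times \eqref{eq:dL} from \eqref{eq:dW} proves the lemma.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop}}
Let $\eta=\beta/\alpha$. In our notation, the constants of \cite[Lemma~5]{QL} are
\begin{gather*}
a=20\,l\smax\kappa\,\max\Big(\frac{c\kappa}\mu,\frac{l\kappa}\mu\Big)^2\max\Big(\frac\eta{l\smax c},\frac{l\kappa}\mu\Big)^2,\qquad \tau=\frac{\eta\smin}{2a},\\
\nu^2=\max\Big(2\smax^2(l+c)^2+2\eta^2\smax,\ 2\smax+\frac{8\eta^2}{c^2}\Big),\qquad
\rho=e^{-\tau\alpha/2}+\frac{\alpha^2\nu^2\kappa(P_0)}2 .
\end{gather*}
Here $P_0$ and $P$ are positive definite matrices, and the diagonal blocks of $P$ are $\eta aX$ and $aI$. The conditions of \cite[Remark~6]{QL} require $\alpha$ to be small enough that $\rho<1$. After substituting the value of their constant $C_2$, they also require
\begin{equation}\label{eq:old}
\gamma\|A\|^2<\frac{\mu(1-\rho)^2}{2\kappa(P)(1+4l^2)} .
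\end{equation}
We use only these two requirements.

Both maxima in $a$ are at least $1$, so the square of each is at least its first argument. Hence $a\ge20\eta/\mu$ and $\tau\le\mu\smin/40$. From $0<\rho<1$ and $1-e^{-\tau\alpha/2}\le\tau\alpha/2$ we get
\[
\alpha<\tau/\nu^2,\qquad (1-\rho)^2\le1-\rho\le\tau\alpha/2 .
\]
Next, $\nu^2$ is at least $2\smax^2(l+c)^2$ and at least $8\eta^2/c^2$, so it is also at least their geometric mean $4\smax(l+c)\eta/c$. Consequently
\[
\alpha<\frac{\mu}{80\smax(l+c)^2},\qquad \beta=\eta\alpha<\frac{\mu c}{160\kappa(l+c)} .
\]
As $\mu\le l$, these imply \eqref{eq:a} and \eqref{eq:b}. Finally, \eqref{eq:old} gives
\[
\gamma\|A\|^2<\frac{\alpha\mu^2\smin}{160\,\kappa(P)(1+4l^2)} .
\]
The right side is at most $\alpha\mu^2\smin/64$. The diagonal blocks of $P$ have the eigenvalues $a$ and $\eta a/\smax$, so $\kappa(P)\ge\smax/\eta$. Together with $1+4l^2\ge4\mu^2$, this shows that the right side is also at most $\beta/640$. Thus \eqref{eq:c} holds.\hfill$\Box$

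\end{document}
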